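# A Short Proof of the Interval-Lyapunov Convexity Theorem

Claude

*Autonomous unpublished manuscript*

The sums of increments of a continuous function $h\colon[0,1]\to R^n$ over finite unions of disjoint intervals form a convex set. A short proof of this theorem of Artstein is given. It applies Brouwer's theorem once, to an explicit $n$-parameter family of unions of intervals. A variant is added in which an elementary integral identity takes the place of the fixed point theorem.

*Keywords:* Lyapunov convexity theorem, interval-range, interval-decomposable sets, attainable set.

*2020 Mathematics Subject Classification:* 28B05, 28B20, 52A20.

## 1. Introduction

The range of an atomless $R^n$-valued measure is convex, by the classical theorem of Lyapunov [9]. For measures on $[0,1]$, Halkin [7] found that convexity persists when only finite unions of intervals are admitted. In this form the statement makes sense for the increments of any continuous function, even one of unbounded variation, and Artstein [3, Theorem 3.1] proved it in that generality. The result underlies his theory of interval-decomposable sets.

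The proof in [3] is modeled on Halkin's. The Steinitz rearrangement lemma is applied at two successive levels of subdivision. Carathéodory's and Brouwer's theorems then yield the interior points of the convex hull, and an induction on the dimension treats the boundary.

A shorter route is available in the literature on fair division. Stromquist and Woodall [11] cut a prescribed fraction out of $n$ measures simultaneously; see also Goldberg and Li [6, Section 4]. Their method adapts to continuous functions. The fraction $\frac12$ comes from the Borsuk–Ulam theorem, as in the Hobby–Rice theorem [8]. Dyadic fractions are reached by repeated halving and complementation on a circle, keeping count of the arcs, and the remaining fractions by a passage to the limit. This also bounds the number of intervals in terms of $n$, which Artstein's theorem does not assert and our proof does not provide.

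Here every fraction is reached in one step. Each vector $p\in R^n$ selects, by a threshold rule, a union of intervals $E(p)$. One inequality shows that the error made by $E(p)$, as a vector field in $p$, points outward on a large sphere, so it vanishes somewhere. There is no rearrangement, boundary case, induction or passage to the limit. The only substantial result quoted is Brouwer's theorem: a continuous map of a closed Euclidean ball into itself has a fixed point. That theorem is already used in [3], and is an easy consequence of the Borsuk–Ulam theorem.

The ingredients have a history. Correcting an approximate solution by a fixed point comes from [7] and [3]. Threshold rules are familiar from bang-bang control. That $n$ linear constraints require at most $n$ fractional choices is the principle behind the Shapley–Folkman lemma; see Artstein [2] and, for approximate division of an interval, Alon and Graur [1]. Our thresholds reflect the standard tiling of a zonotope by parallelepipeds, dual to a generic arrangement of hyperplanes; see Shephard [10] and de Bruijn [5]. Our contribution is to use these thresholds to make the few fractional choices depend continuously on $p$, so that a fixed point argument applies directly.

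Notation is fixed in the next section, and the whole proof is in Section 3. The convexity of attainable sets is deduced in Section 4. The last section, which the earlier ones do not need, shows that a somewhat longer argument avoids Brouwer's theorem too.

## 2. The interval-range

Let $h\colon[0,1]\to R^n$ be continuous. If $I$ is an interval with end points $s\le t$, put $h(I)=h(t)-h(s)$. If $E$ is a finite, possibly empty, union of disjoint intervals, let $h(E)$ be the sum of their $h$-values. This value does not depend on how $E$ is split into intervals, or on which end points are included. It is additive over disjoint sets.

**Definition 2.1.** The *interval-range* of $h(\cdot)$ is the set of all vectors $h(E)$, with $E\subset[0,1]$ a finite union of intervals.

Note that $E\mapsto h(E)$ need not extend to a measure. For example, the interval-range of $t\sin(1/t)$ is unbounded. Throughout, $p\cdot a$ is the scalar product and $\|p\|$ is the Euclidean norm.

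## 3. The convexity of the interval-range

**Theorem 3.1** (Artstein). *Every continuous function $h\colon[0,1]\to R^n$ has a convex interval-range.*

The thresholds are supplied by a fact from linear algebra.

**Lemma 3.2.** *Given $a_1,\dots,a_m$ in $R^n$, there are positive numbers $c_1,\dots,c_m$ such that, for every $p\in R^n$, at most $n$ indices $j$ satisfy $c_j<p\cdot a_j<c_j+1$.*

**Proof.** For each set $J$ of $n+1$ indices fix a non-trivial relation $\sum_{j\in J}\lambda_ja_j=0$. If some $p$ satisfies the inequalities for all $j\in J$, then
$$\Big|\sum_{j\in J}\lambda_jc_j\Big|=\Big|\sum_{j\in J}\lambda_j(c_j-p\cdot a_j)\Big|\le\sum_{j\in J}|\lambda_j|.$$
Take $c_j=M^j$. The left side is then the absolute value of a non-constant polynomial in $M$. For large $M$ the inequality therefore fails for each of the finitely many sets $J$. □

**Proposition 3.3.** *Let $h\colon[0,1]\to R^n$ be continuous and let $0<\alpha<1$. Then $h(E)=\alpha h([0,1])$ for some finite union of intervals $E\subset[0,1]$.*

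**Proof.** We may assume that $h(0)=0$ and that $h$ is not identically zero. Passing to a subspace, we may also assume that the values of $h$ span $R^n$. Then
$$r=\min_{\|p\|=1}\ \max_{0\le t\le1}|p\cdot h(t)|>0.$$
Put $\beta=\min(\alpha,1-\alpha)$ and $\varepsilon=\beta r/(4n)$. By uniform continuity, divide $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ such that $\|h(I)\|\le\varepsilon$ for every interval $I$ contained in one of them. Write $a_j=h(I_j)$, so that $\sum_j a_j=h(1)$. Each $h(t)$ is within $\varepsilon$ of a partial sum $a_1+\dots+a_k$. Hence, for all $p\in R^n$,
$$\beta\sum_j|p\cdot a_j|\ \ge\ \beta(r-\varepsilon)\|p\|\ \ge\ 3n\varepsilon\|p\|. \tag{1}$$

Take $c_j$ from Lemma 3.2 and define
$$x_j(p)=\min\{1,\max\{0,\ p\cdot a_j-c_j\}\}.$$
From each $I_j$ take the initial segment whose length is the fraction $x_j(p)$ of the length of $I_j$. Let $E(p)$ be the union of these segments. The map
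$$F(p)=h(E(p))-\alpha h(1)$$
is continuous on $R^n$, and we show that it has a zero.

When $x_j(p)$ is $0$ or $1$, the segment taken from $I_j$ has $h$-value exactly $x_j(p)a_j$. By Lemma 3.2 at most $n$ indices remain, and each gives a discrepancy of at most $2\varepsilon$. Thus
$$\Big\|F(p)-\sum_j(x_j(p)-\alpha)a_j\Big\|\le2n\varepsilon. \tag{2}$$
Also, for each $j$,
$$(x_j(p)-\alpha)\,p\cdot a_j\ \ge\ \beta|p\cdot a_j|-(c_j+1). \tag{3}$$
To see this, write $u=p\cdot a_j$. The left side equals $\alpha|u|$ if $u\le0$, and $(1-\alpha)u$ if $u\ge c_j+1$. In between it is at least $-\alpha u\ge\beta u-u$.

With $C=\sum_j(c_j+1)$, the estimates (1), (2) and (3) give
$$p\cdot F(p)\ \ge\ 3n\varepsilon\|p\|-C-2n\varepsilon\|p\|\ =\ n\varepsilon\|p\|-C.$$
So $p\cdot F(p)>0$ on a sphere $\|p\|=\rho$ of large radius. If $F$ had no zero, the map $p\mapsto-\rho F(p)/\|F(p)\|$ would have a fixed point in the ball $\|p\|\le\rho$. At that point $\|p\|=\rho$ and $p\cdot F(p)<0$, a contradiction. □

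**Proof of Theorem 3.1.** Let $E_1$ and $E_2$ be finite unions of intervals and let $0<\alpha<1$. Their end points cut $[0,1]$ into intervals $J_1,\dots,J_k$, and
$$\alpha h(E_1)+(1-\alpha)h(E_2)=\sum_i\theta_i\,h(J_i),\qquad \theta_i\in\{0,\ \alpha,\ 1-\alpha,\ 1\}.$$
Each $J_i$ contains a finite union of intervals with $h$-value $\theta_ih(J_i)$. This is trivial if $\theta_i$ is $0$ or $1$, and otherwise it is Proposition 3.3, with $J_i$ rescaled to $[0,1]$. The union of these sets has the required $h$-value. □

**Remark 3.4.** Given $h$ and $\alpha$, any sufficiently fine partition serves in Proposition 3.3. All but at most $n$ of the end points of the resulting set $E$ are points of that partition.

## 4. The convexity of the attainable set

Let $\mathcal H$ be a family of continuous functions from $[0,1]$ to $R^n$ that vanish at $0$. It is *interval-decomposable*, in the sense of [3], if it contains the function
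$$t\mapsto h_1(E_1\cap[0,t])+\dots+h_k(E_k\cap[0,t]) \tag{4}$$
whenever $h_1,\dots,h_k\in\mathcal H$ and $E_1,\dots,E_k$ are finite unions of intervals that partition $[0,1]$. The companion result [3, Theorem 4.1] follows by the usual argument.

**Theorem 4.1** (Artstein). *If such a family $\mathcal H$ is interval-decomposable, then its attainable set $\{h(1):h\in\mathcal H\}$ is convex.*

**Proof.** Let $h_1,h_2\in\mathcal H$ and $0<\alpha<1$, and put $g=h_1-h_2$. Proposition 3.3 gives a set $E_1$ with $g(E_1)=\alpha g(1)$. Let $E_2$ be its complement. At $t=1$ the function (4) equals $h_2(1)+g(E_1)=\alpha h_1(1)+(1-\alpha)h_2(1)$. □

## 5. Dispensing with the fixed point theorem

One can also pass from (1) to Proposition 3.3 by calculus and linear algebra. The following lemma, and its reduction to a covering by lattice translates, are due to Banakh, Jabłońska and Jabłoński [4, Theorem 4]. They obtain the covering from dimension theory. We obtain it from the integral formula for the degree of a map of the torus, which in this special case can be checked directly.

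**Lemma 5.1.** *Let $\gamma_1,\dots,\gamma_n\colon[0,1]\to R^n$ be continuous, with linearly independent chords $\gamma_j(1)-\gamma_j(0)$. Then $S=\{\gamma_1(t_1)+\dots+\gamma_n(t_n):0\le t_j\le1\}$ has non-empty interior.*

**Proof.** After a linear change of coordinates the chords form the standard basis. It suffices to show that the closed set $T=S+\mathbb Z^n$ is all of $R^n$. For then finitely many translates of the compact set $S$ cover the unit cube, so one of them has an interior point.

Suppose $T\ne R^n$. For small $\delta>0$, the continuous $\mathbb Z^n$-periodic function $\varphi(y)=\max\{0,\operatorname{dist}(y,T)-\delta\}$ is not identically zero. Choose smooth curves $g_j$ uniformly within $\delta/n$ of $\gamma_j$ and with the same end points. We claim that every continuous $\mathbb Z^n$-periodic $f$ satisfies
$$\int_{[0,1]^n}f\Big(\sum_jg_j(t_j)\Big)\det\big(g_1'(t_1),\dots,g_n'(t_n)\big)\,dt=\int_{[0,1]^n}f(y)\,dy. \tag{5}$$
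Since trigonometric polynomials are uniformly dense, it is enough to check $f(y)=e^{2\pi i\,k\cdot y}$ with $k\in\mathbb Z^n$. By multilinearity the left side is then $\det(w_1,\dots,w_n)$, where
$$w_j=\int_0^1e^{2\pi i\,k\cdot g_j(t)}g_j'(t)\,dt.$$
If $k=0$, the $w_j$ are the chords and both sides equal $1$. If $k\neq0$, then
$$2\pi i\,k\cdot w_j=e^{2\pi i\,k\cdot g_j(1)}-e^{2\pi i\,k\cdot g_j(0)}=0$$
for all $j$, so the $w_j$ lie in a hyperplane of $\mathbb C^n$ and both sides vanish. This proves (5). For $f=\varphi$, however, the left side is zero and the right side is positive, a contradiction. □

**Second proof of Proposition 3.3.** Proceed as before up to (1). By (1) the $a_j$ span $R^n$, so we may choose a basis $(a_j)_{j\in B}$ among them. Let $S$ be the set of values $h(E')$, where $E'$ consists of an initial segment of each $I_j$ with $j\in B$. Its elements have norm at most $n\varepsilon$, and by Lemma 5.1 it has non-empty interior.

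Let $Z=\{\sum_{j\notin B}x_ja_j:0\le x_j\le1\}$. By (1), $\beta\sum_{j\notin B}|p\cdot a_j|\ge2n\varepsilon\|p\|$. Hence, for $s\in S$ and $p\in R^n$,
$$p\cdot(\alpha h(1)-s)\ \le\ \alpha\sum_{j\notin B}p\cdot a_j+2n\varepsilon\|p\|\ \le\ \sum_{j\notin B}\max\{0,p\cdot a_j\}\ =\ \max_{z\in Z}p\cdot z.$$
Since $Z$ is compact and convex, $\alpha h(1)-S\subset Z$.

Fix an interior point $z$ of $\alpha h(1)-S$, and let $\eta>0$. Cut the $I_j$ with $j\notin B$ into intervals $J_1,\dots,J_L$ with $\|h(J_l)\|\le\eta$. As $z\in Z$, the polytope
$$\Big\{y\in[0,1]^L:\ \sum_ly_lh(J_l)=z\Big\}$$
is not empty. A vertex $y$ of it has at most $n$ coordinates in $(0,1)$, since otherwise a linear relation among the corresponding $h(J_l)$ would allow $y$ to move in two opposite directions. The union $E''$ of those $J_l$ with $y_l=1$ therefore satisfies $\|h(E'')-z\|\le n\eta$.

For small $\eta$ we get $h(E'')\in\alpha h(1)-S$, that is, $h(E'')=\alpha h(1)-h(E')$ for some $E'$ as above. Then $h(E'\cup E'')=\alpha h(1)$. □

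**Conclusion.** In both arguments all but $n$ of the small intervals are either taken whole or left out. The behavior of $h$ inside the small intervals thus enters through $n$ terms only, however fine the partition is. This is why continuity suffices, with no bound on the variation and no rearrangement.
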